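# ROBUST REINFORCEMENT LEARNING WITH LIKELIHOOD-RATIO UNCERTAINTY SETS CAN NEED CUBICALLY MANY SAMPLES IN THE NUMBER OF STATES AT LONG HORIZONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the sample complexity of $\mathcal{SA}$-rectangular distributionally robust reinforcement learning (DR-RL) with a generative model depends on the number of states $S$. The sharp rates known for total variation and $\chi^2$ uncertainty are linear in $S$. We show that this is not a general law. Let $S\ge6$, let there be $A\ge2$ actions, let $H=(1-\gamma)^{-1}\ge2$, and let the accuracy $\varepsilon$ be at most a small constant times $H$. If the adversary's likelihood ratio is confined to $[\ell,u]$, with $0\le\ell\le1/2$ and $u\ge2$, the minimax sample complexity is
$$\widetilde\Theta\left(\frac{uSAH^2}{\varepsilon^2}\left(H+\min\left\{\frac{S^2}{\ell^2},\frac H\ell,H^2\right\}\right)\right),$$
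even with adaptive queries. This is cubic in $S$ for $\ell\sqrt H\le S\le\sqrt{\ell H}$. Under balanced sampling and for $\varepsilon\lesssim H/\log^2S$, the same rate governs value estimation with a single action. We then determine how badly linearity can fail, up to logarithms and a constant factor in $\varepsilon$. For spectral uncertainty sets, growth is at most cubic and the cost per state–action pair rises by at most $\sqrt H$. For law-invariant coherent sets satisfying a continuity condition, that cost rises by at most $H$. All three limits are attained. For small $\varepsilon$, adding two states can produce the whole factor $H$.

## 1 INTRODUCTION

A policy is often deployed under dynamics other than those that produced its training data. DR-RL protects against this by maximizing the worst-case return over a set of kernels around a nominal kernel (Iyengar, 2005; Nilim & El Ghaoui, 2005). Its statistical theory asks how many nominal samples this protection costs.

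Write $S$ and $A$ for the numbers of states and actions, and $H=(1-\gamma)^{-1}$ for the effective horizon. Up to logarithms, and within the parameter ranges of the respective papers, the rates at radius $\rho$ are

$$\text{No uncertainty: }\frac{SAH^3}{\varepsilon^2},\qquad \text{Total variation: }\frac{SAH^2\min\{H,1/\rho\}}{\varepsilon^2},\qquad \chi^2\text{: }\frac{SAH^3(1+\rho H)}{\varepsilon^2}$$

(Azar et al., 2013; Shi et al., 2023; Anonymous, 2026). Each is $SA$ times a cost per pair that does not depend on $S$. For $\chi^2$ uncertainty, Anonymous (2026) exhibits that cost with four states. This suggests that one can price an uncertainty set by finding its hardest small instance and copying it.

> *Is the sample complexity of rectangular DR-RL always linear in the number of states? If not, how much harder than a small instance can a large one be?*

Linearity fails for one of the simplest uncertainty sets, which requires $\ell P\le Q\le uP$ for a nominal row $P$. With $u=1/\ell=\Lambda$, this is the transition version of the marginal sensitivity model for unobserved confounding (Tan, 2006; Bennett et al., 2024). It is also the dual set of the nested mixture of mean and conditional value-at-risk (CVaR) used in multistage optimization (Shapiro, 2011).

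The contributions below assume $S\ge6$, $A\ge2$, $H\ge2$ and $\varepsilon\le cH$, except where stated otherwise.

- **Minimax optimality for likelihood-ratio sets.** For $\ell\le1/2$ and $u\ge2$, we determine the sample complexity up to logarithms in all parameters. For example, if $u=2$, $\ell=H^{-1/2}$ and $S\le H^{1/4}$, it is $\widetilde\Theta(S^3AH^3/\varepsilon^2)$. For $\varepsilon\le cH/\log^2S$, cubic growth also occurs when evaluating a single-action model from balanced samples.
- **Sharp limits on the failure of linearity.** Up to logarithms and a constant factor in accuracy, passing from $S_0\ge6$ to $S$ states multiplies the cost per pair by at most $\min\{(S/S_0)^2,\sqrt H\}$ for every spectral set. For the continuous law-invariant coherent sets of Section 3.2, the factor is at most $H$. Neither bound can be improved.
- **A local-time analysis of robust Bellman equations.** The usual total-variance argument bounds the squared increments of the value along a trajectory. We add a bound on the absolute increments, which depends on $S$. A random walk with a hidden decision at every site shows that the two bounds together are sharp for spectral sets.

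## 2 RELATED WORK

**Upper Bound: Divergence-Based Uncertainty Sets.** Early guarantees were quadratic in $S$ (Panaganti & Kalathil, 2022; Yang et al., 2022). Shi et al. (2023) removed the extra factor for total variation and $\chi^2$ balls. Anonymous (2026), the starting point of this work, sharpened the $\chi^2$ rate by comparing nominal and adversarial variances. The Kullback–Leibler bounds of Li et al. (2025) and Wang et al. (2026) are linear in $S$ once the smallest positive transition probability is fixed.

**Upper Bound: Likelihood-Ratio Sets and Nested Risk.** Bounded likelihood ratios are used for confounding-robust policy evaluation by Kallus & Zhou (2020), Bruns-Smith (2021) and Bennett et al. (2024). The endpoint $\ell=0$ is iterated CVaR. For that endpoint and $u\ge2$, Deng et al. (2025) give an upper bound of order $u^2SAH^4/\varepsilon^2$ and a lower bound of order $uSAH^4/\varepsilon^2$. Mortensen & Talebi (2026) give bounds linear in $SA$ for optimized certainty equivalents. They also report a CVaR lower bound quadratic in $u$. By Theorem 1, such a bound can hold only in ranges where it is $\widetilde O(uSAH^4/\varepsilon^2)$. The cubic regime requires $\ell>0$ and, to our knowledge, has not been identified before.

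**Minimax Lower Bound.** The hard instances of Azar et al. (2013), Shi et al. (2023) and Anonymous (2026) are assembled from pieces with a bounded number of states. From the last of these we borrow two devices: calibrating a Bernoulli row by its worst-case probability, and measuring nominal separation in Hellinger geometry. Our evaluation bound uses the moment-matching method of Lepski et al. (1999) and Cai & Low (2011).

## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Notations:** For a distribution $Q$ and a function $V$, let $QV=\mathbb E_Q[V]$. The letters $c,C$ denote positive universal constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithms of $S,A,H,1/\varepsilon$ and $1/\delta$. For probabilities $p,p'$, let
$$d(p,p')=\big|\arcsin\sqrt p-\arcsin\sqrt{p'}\big|.$$

### 3.1 MARKOV DECISION PROCESSES

An instance is a Markov decision process (MDP) with $S$ states, $A$ actions, known rewards $R(s,a)\in[0,1]$ and unknown nominal rows $P_{s,a}$. Throughout, $\gamma\in[1/2,1)$.

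### 3.2 DISTRIBUTIONALLY ROBUST MDPS

Each nominal row $P$ determines a compact convex uncertainty set $\mathcal U(P)$, and the adversary chooses rows separately for each pair. Put $\sigma_P(V)=\min_{Q\in\mathcal U(P)}QV$. Let $V_\pi$ be the worst-case discounted value of a stationary, possibly randomized, policy $\pi$. The optimal robust value $V^*$ is the fixed point of the monotone $\gamma$-contraction
$$(\mathcal TV)(s)=\max_a\{R(s,a)+\gamma\sigma_{P_{s,a}}(V)\}.$$
Likewise, $V_\pi$ is the fixed point of the operator $\mathcal T_\pi$ that averages over $\pi(\cdot|s)$ instead of maximizing (Iyengar, 2005).

**Spectral Uncertainty Set.** A *distortion* is a continuous concave function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines
$$\mathcal U_g(P)=\{Q:\ Q(B)\le g(P(B))\text{ for every set of states }B\}.$$
We use a standard fact about submodular set functions (Shapley, 1971). For any ordering of the states, applying $g$ to the cumulative sums of $P$ gives the cumulative sums of a member of $\mathcal U_g(P)$. Consequently, $\sigma_P(V)$ is the mean of the distribution function $t\mapsto g(P(V\le t))$.

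**Likelihood-Ratio Uncertainty Set.** The set $\{Q:\ell P\le Q\le uP\}$ is spectral, with
$$g(p)=\min\{up,\ 1-\ell(1-p)\}.\tag{1}$$

**Law-Invariant Coherent Uncertainty Set.** For a nonempty family $\mathcal G$ of distortions, let $\mathcal U(P)$ be the closed convex hull of $\bigcup_{g\in\mathcal G}\mathcal U_g(P)$. This is the form that law-invariant coherent risk measures take (Kusuoka, 2001). Put $\bar g=\sup_{g\in\mathcal G}g$. We always assume the *continuity condition* $\bar g(p)\to0$ as $p\to0$. Spectral sets are the case of a single distortion.

**Generative Model.** A query to $(s,a)$ returns a fresh draw from $P_{s,a}$. Fix $A$, $\gamma$ and the uncertainty rule. Let $N(S,\varepsilon)$ be the least number of adaptive queries with which some algorithm, on every instance, returns a stationary policy satisfying $\|V^*-V_{\widehat\pi}\|_\infty\le\varepsilon$ with probability at least $3/4$. Sampling is *balanced* if every pair is queried the same number $n$ of times.

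## 4 ALGORITHM FOR LAW-INVARIANT UNCERTAINTY SETS

### 4.1 VALUE ITERATION WITH SHIFTED DISTRIBUTION FUNCTIONS

Given a row $P$, a vector $V$ and $\tau\ge0$, let $F(t)=P(V\le t)$ and
$$F^\tau(t)=\sin^2\big(\min\{\arcsin\sqrt{F(t)}+\tau,\ \pi/2\}\big)\,\mathbf 1\{t\ge\min V\}.$$
This moves mass toward low values. Let $\sigma^\tau_P(V)$ be the infimum over $g\in\mathcal G$ of the mean of the distribution function $g\circ F^\tau$. Shifted distribution functions were used for CVaR by Thomas & Learned-Miller (2019) and Keramati et al. (2020).

The algorithm draws $n$ samples per pair, forms the empirical rows $\widehat P_{s,a}$, and sets
$$\iota=\log\frac{1000S^2AH^2}{\varepsilon\delta},\qquad \tau=\sqrt{\iota/n},\qquad(\widehat{\mathcal T}V)(s)=\max_a\{R(s,a)+\gamma\sigma^\tau_{\widehat P_{s,a}}(V)\}.$$
It computes $\widehat V_I=\widehat{\mathcal T}^I0$ with $I=\lceil H\log(250H^2/\varepsilon)\rceil$. It returns $\widehat V_I$ and a policy $\widehat\pi$ attaining the maximum in $\widehat{\mathcal T}\widehat V_I$.

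### 4.2 CONTRACTION AND CONVERGENCE

The functional $\sigma^\tau_P$ is monotone in $V$, commutes with adding constants, and takes values in $[\min V,\max V]$. It is therefore $1$-Lipschitz in the supremum norm. Thus $\widehat{\mathcal T}$ is a $\gamma$-contraction. Its fixed point $\widehat V$ lies in $[0,H]^S$, and $\|\widehat V_I-\widehat V\|_\infty\le\varepsilon/(250H)$.

## 5 MINIMAX OPTIMALITY

### 5.1 LIKELIHOOD-RATIO UNCERTAINTY SET

Let $0\le\ell\le1/2$ and $u\ge2$. With the convention $1/0=\infty$, define
$$n_{\rm LR}=\frac{uH^2}{\varepsilon^2}\left(H+\min\left\{\frac{S^2}{\ell^2},\frac H\ell,H^2\right\}\right).$$

**Theorem 1** (Policy learning)**.** *If $S\ge6$, $A\ge2$ and $0<\varepsilon\le cH$, then*
$$c\,SA\,n_{\rm LR}\le N(S,\varepsilon)\le\widetilde O(SA\,n_{\rm LR}).$$
*The algorithm of Section 4 attains the upper bound for any failure probability $\delta\in(0,1)$.*

For the marginal sensitivity model $u=1/\ell=\Lambda$ with $2\le\Lambda\le H$, the theorem gives three regimes.

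| Number of states ($S\ge6$) | Minimax sample complexity, up to logarithms |
|---|---|
| $S\le\sqrt H/\Lambda$ | $\Lambda SAH^3/\varepsilon^2$ |
| $\sqrt H/\Lambda\le S\le\sqrt{H/\Lambda}$ | $\Lambda^3S^3AH^2/\varepsilon^2$ |
| $S\ge\sqrt{H/\Lambda}$ | $\Lambda^2SAH^3/\varepsilon^2$ |

**Remark 1** (Discussion)**.** The cubic window matters even when $S$ is far above it, because it determines the final cost per pair. Take $\Lambda=\sqrt H$. Applying the upper bound to each component shows that a disjoint union of bounded-size MDPs can be learned with $\widetilde O(SAH^{7/2}/\varepsilon^2)$ samples. The minimax rate for large $S$ is $SAH^4/\varepsilon^2$. Hence disjoint copies of a small instance cannot give the correct lower bound.

The effect does not require a choice of actions.

**Theorem 2** (Evaluation under balanced sampling)**.** *Let $S\ge6$, $A=1$ and $0<\varepsilon\le cH/\log^2S$. Suppose an estimator uses $n$ samples per state and, on every instance, estimates the robust value to supremum-norm error $\varepsilon$ with probability at least $3/4$. Then $n\ge c\,n_{\rm LR}/\log^2S$. Conversely, $n=\widetilde O(n_{\rm LR})$ suffices.*

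### 5.2 SPECTRAL AND LAW-INVARIANT UNCERTAINTY SETS

**Theorem 3** (Limits on the growth in $S$)**.** *Let $6\le S_0\le S$, $A\ge2$ and $0<\varepsilon\le cH$. Every spectral set satisfies*
$$\frac{N(S,C\varepsilon)}{S}\le\widetilde O\left(\min\left\{\frac{S^2}{S_0^2},\sqrt H\right\}\right)\frac{N(S_0,\varepsilon)}{S_0}.\tag{2}$$
*Every law-invariant coherent set obeying the continuity condition satisfies*
$$\frac{N(S,C\varepsilon)}{S}\le\widetilde O(H)\,\frac{N(S_0,\varepsilon)}{S_0}.\tag{3}$$
*No constant depends on the uncertainty set.*

For $u=2$ and $\ell=H^{-1/2}\le1/2$, we have $n_{\rm LR}\asymp H^3\min\{S^2,\sqrt H\}/\varepsilon^2$. Thus Theorem 1 attains both terms of (2). The next result shows that (3) is attained too, and that it admits no polynomial bound in $S/S_0$.

**Theorem 4** (Two more states can cost a factor $H$)**.** *For every integer $k\ge2$ there is a family $\mathcal G_k$, independent of $\gamma$ and obeying the continuity condition, such that for $A\ge2$ and $0<\varepsilon\le cH/k^3$,*
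$$N(S,\varepsilon)=\widetilde O\left(\frac{SAH^3}{\varepsilon^2}\right)\quad\text{if }S\le k,\qquad N(S,\varepsilon)\ge c\,\frac{SAH^4}{\varepsilon^2}\quad\text{if }S\ge k+2.$$

### 5.3 UPPER BOUND

The number of states enters through the function
$$\beta_S(m)=\max\left\{\frac1H,\ \sqrt{\frac mH},\ \frac mS\right\}.$$
Call a pair $0\le p'<p\le1$ *$\eta$-separated for $g$* if
$$g(p)-g(p')\ge\eta\,\beta_S(m),\qquad m=g(p')(1-g(p')).\tag{4}$$
For $0<\eta\le1$, let $M_S(\eta)$ be the supremum of $d(p,p')^{-2}$ over pairs that are $\eta$-separated for some $g\in\mathcal G$. Define $\bar M_S(\eta)$ in the same way using only the function $\bar g$. For spectral sets, $M_S=\bar M_S$.

**Proposition 1.** *Let $S,A\ge1$, $0<\varepsilon\le H$ and $\delta\in(0,1)$. If*
$$n\ge64\,\iota\log(1+H)\,M_S\big(\varepsilon/(250H)\big),$$
*then with probability at least $1-\delta$, both $\|V^*-V_{\widehat\pi}\|_\infty\le\varepsilon$ and $\|V^*-\widehat V_I\|_\infty\le\varepsilon$.*

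### 5.4 LOWER BOUND

**Proposition 2.** *If $S\ge6$, $A\ge2$ and $0<10^4\varepsilon/H\le1/2$, then $N(S,\varepsilon)\ge c\,SA\,\bar M_S(10^4\varepsilon/H)$.*

## 6 PROOF SKETCH AND TECHNIQUE NOVELTY

**Upper Bound Technique Novelty.** Along a worst-case trajectory, the value is a martingale in $[0,H]$ up to a drift of order one per step. Over $H$ steps, its squared increments sum to $O(H^2)$ in expectation. This is the total-variance principle of Azar et al. (2013).

There is a second constraint. By the discrete Tanaka formula, the absolute increments out of any one state sum to $O(H)$ in expectation, so the total is $O(SH)$. A related factor $S$ appears in entrywise perturbation bounds for Markov chains (O'Cinneide, 1993). We encode both constraints in the convex potential
$$\Phi(v)=\frac{v^2}H+\frac1S\sum_{s'}|v-\widehat V(s')|.\tag{5}$$
Subtracting a small multiple of $\Phi(\widehat V)$ from $\widehat V$ gives an approximate supersolution of the true Bellman equation.

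**Lower Bound Design and Proof.** Place sites at value spacing $H/K$. Calibrate the rows so that the worst-case chain moves in each direction with probability $m$. The walk survives for about $\min\{H,K^2/m\}$ steps. A wrong action changes a worst-case probability by $\Delta$, so wrong actions at a constant fraction of the sites cost about
$$\Delta\cdot\frac HK\cdot\min\{H,K^2/m\}.$$
Optimizing over $K\lesssim S$ gives $H\Delta/\beta_S(m)$.

In an ordinary MDP, $n$ samples leave an uncertainty $\Delta\asymp\sqrt{m/n}$, and a long walk gains nothing. At the corner of (1), however, $m\asymp\ell$ while $\Delta\asymp\sqrt{u/n}$. Each pair then needs a number of samples proportional to $K^2$. The sites hide independent decisions, so their samples cannot be pooled. Appendices A–E contain the complete proofs.

## 7 CONCLUSION

Rectangularity does not make robust sample complexity linear in the number of states. For likelihood-ratio sets with $\ell\le1/2$ and $u\ge2$, we determined the full dependence up to logarithms, including a cubic regime at long horizons. This is the fastest growth possible among spectral sets, whereas general law-invariant sets allow abrupt jumps. We do not know whether the cubic limit (2) holds for every $f$-divergence ball. Sets that enlarge the nominal support, and evaluation with unbalanced sampling, are not covered.

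## A NOTATIONS AND ELEMENTARY FACTS

For $p'<p$, write $d=d(p,p')$. Sine and cosine are $1$-Lipschitz, and arcsine is $\sqrt2$-Lipschitz on $[0,1/\sqrt2]$. Hence
$$p-p'\le\min\{2d\sqrt p,\ 2d\sqrt{p'}+d^2,\ 2d\sqrt{1-p'}\},\qquad d^2\le\frac{2(p-p')^2}{p}\ \text{ if }p\le\tfrac12.\tag{6}$$
The Hellinger affinity of the two Bernoulli laws is $\cos d$, so their $t$-fold products satisfy
$$\mathrm{TV}\big(\mathrm{Ber}(p)^{\otimes t},\mathrm{Ber}(p')^{\otimes t}\big)\le\sqrt{1-\cos^{2t}d}\le\sqrt t\,d.\tag{7}$$

The function $\beta_S$ is nondecreasing and equals $1/H$ on $[0,1/H]$. It satisfies $\beta_S(m)\le\max\{1/H,m\}$ and $\beta_S(am)\le a\beta_S(m)$ for $a\ge1$.

The function $\bar g$ is nondecreasing, and $\bar g(p)/p$ is nonincreasing. With the continuity condition, this makes $\bar g$ continuous on $[0,1]$. Also, $g(p)-g(p')\le\bar g(p-p')$ for $g\in\mathcal G$. Hence $M_S$ and $\bar M_S$ are finite. They are positive because the pair $(0,1)$ is separated.

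**Lemma 1** (Short intervals)**.** *Let $\eta\le1/2$, $M=M_S(\eta)$ and $g\in\mathcal G$. If $p'<p$ and $d<M^{-1/2}$, then, with $m$ as in (4),*
$$g(p)-g(p')\le\eta\max\{1/H,\ 4d\sqrt M\,\beta_S(m)\}.$$

*Proof.* Fix $r$ with $d<r<M^{-1/2}$, and write $p=\sin^2\theta$. No pair at distance at most $r$ is separated. If $\theta\le r$, the pair $(0,p)$ gives $g(p)<\eta/H$, which suffices.

Otherwise put $p''=\sin^2(\theta-r)$ and $m''=g(p'')(1-g(p''))$. Then $g(p)-g(p'')<\eta\beta_S(m'')$, so $m''\le m+\frac12\max\{1/H,m''\}$. Thus either $m''\le1/H$ or $m''\le2m$. In both cases $\beta_S(m'')\le2\beta_S(m)$.

The derivative $\sin2x$ of $\sin^2x$ is nonnegative and concave on $[\theta-r,\theta]$. Its average there is therefore at least half its maximum, which gives $(p-p')/(p-p'')\le2d/r$. By concavity of $g$,
$$g(p)-g(p')\le\frac{2d}r\big(g(p)-g(p'')\big)\le\frac{4d}r\,\eta\beta_S(m).$$
Let $r$ increase to $M^{-1/2}$. □

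## B UPPER BOUND: PROOF OF PROPOSITION 1

Set $\eta=\varepsilon/(250H)$, $L=\log(1+H)>1$ and $\psi(x)=1+|x|/S+x^2/H$.

### B.1 CONCENTRATION

Fix a vector $V$, a row $P$ and a threshold $t$. The binary relative entropy satisfies $\mathrm{kl}(x,p)\ge-2\log\cos d(x,p)\ge d(x,p)^2$. Chernoff's bound therefore gives
$$d\big(\widehat P(V\le t),P(V\le t)\big)\le\tau$$
with probability at least $1-2e^{-\iota}$. If this holds at all of the at most $S$ relevant thresholds, then $F\le\widehat F^\tau\le F^{2\tau}$. Hence $\sigma^{2\tau}_P(V)\le\sigma_{\widehat P}^\tau(V)\le\sigma_P(V)$.

To apply this at $\widehat V$, we use the absorbing-state method of Agarwal et al. (2020), which Li et al. (2024) applied to pessimistic operators. Let $V^{s,v}$ be the fixed point of the operator that equals $\widehat{\mathcal T}$ away from $s$ and equals the constant $v$ at $s$. For fixed $v$, it is independent of the samples at $s$. By contraction, $\|V^{s,v}-V^{s,v'}\|_\infty\le|v-v'|$. By uniqueness, $V^{s,\widehat V(s)}=\widehat V$.

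Take a union bound over pairs, thresholds, and the at most $2H/\eta$ points $v\in\eta\mathbb Z\cap[0,H]$. The failure probability is at most $4S^2AHe^{-\iota}/\eta=\delta$. All three functionals are $1$-Lipschitz, so on the remaining event every pair satisfies
$$\sigma^{2\tau}_{P_{s,a}}(\widehat V)-2\eta\le\sigma^\tau_{\widehat P_{s,a}}(\widehat V)\le\sigma_{P_{s,a}}(\widehat V)+2\eta.\tag{8}$$

We work on this event. Greediness, the bound $\|\widehat V_I-\widehat V\|_\infty\le\eta$, and (8) give $\mathcal T_{\widehat\pi}\widehat V\ge\widehat V-4\eta$. Iterating,
$$V_{\widehat\pi}\ge\widehat V-4\eta H.\tag{9}$$

### B.2 A ONE-STEP INEQUALITY

**Lemma 2.** *For a row $P$, put $y=\sigma_P^{2\tau}(\widehat V)$ and $U=\widehat V-y$. There is $Q\in\mathcal U(P)$ with $QU\le4\eta\,Q\psi(U)$.*

*Proof.* Choose $g\in\mathcal G$ within $\eta/2$ of the infimum defining $y$. Choose $Q\in\mathcal U_g(P)$ under which $\widehat V$ has distribution function $G=g\circ F$. Put $m(t)=G(t)(1-G(t))$.

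We have $d(F^{2\tau}(t),F(t))\le2\tau$, and the sample-size assumption gives $8\tau\sqrt{M_S(\eta)}\le L^{-1/2}$. By Lemma 1,
$$QU\le\frac\eta2+\int_0^H\big(g(F^{2\tau})-g(F)\big)\,dt\le\frac\eta2+\eta\int_0^H\left(\frac1H+\sqrt{\frac m{HL}}+\frac mS\right)dt.$$
The arithmetic–geometric mean inequality gives
$$\sqrt{\frac m{HL}}\le\frac{(1+|t-y|)m}{2H}+\frac1{2L(1+|t-y|)}.$$
The last term integrates to at most $1$, and $m\le1/4$. Therefore
$$QU\le3\eta+\eta\int_0^H\left(\frac1S+\frac{|t-y|}{2H}\right)m(t)\,dt.$$
On the other hand, integrating the two tails of $U$ gives
$$Q\psi(U)=1+\int_0^H\left(\frac1S+\frac{2|t-y|}H\right)\big(G\,\mathbf 1_{t<y}+(1-G)\mathbf 1_{t\ge y}\big)\,dt.$$
Both $G$ and $1-G$ are at least $m$, which proves the claim. □

### B.3 THE SUPERSOLUTION

Let $\kappa=16\eta<1/5$ and $W=\widehat V-\kappa\Phi(\widehat V)$, with $\Phi$ from (5). On $[0,H]$ we have $0\le\Phi\le2H$.

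Fix $(s,a)$, put $v=\widehat V(s)$, and take $y,U,Q$ from Lemma 2 for the row $P_{s,a}$. In (5), keep the quadratic term and the term $s'=s$ exactly, and bound the others below by supporting lines at $v$. For some $\mu\in[-1,3]$,
$$\Phi(x)\ge\Phi(v)+\mu(x-v)+\frac{(x-v)^2}H+\frac{|x-v|}S.$$
Substitute $x-v=U+(y-v)$ and use $(x-v)^2\ge U^2/2-H|y-v|$. Entrywise,
$$\Phi(\widehat V)\ge\Phi(v)+\mu U+\tfrac12(\psi(U)-1)-5|y-v|.$$
Since $0\le1-\kappa\mu\le2$, Lemma 2 gives $(1-\kappa\mu)QU\le\frac\kappa2Q\psi(U)$. Hence
$$QW\le y-\kappa\Phi(v)+\kappa/2+5\kappa|y-v|.$$

By (8), the slack $\zeta=v+2\eta-R(s,a)-\gamma y$ is nonnegative. Also $y-v=(1-\gamma)y+2\eta-R(s,a)-\zeta$, so $|y-v|\le2+\zeta$. Thus
$$R(s,a)+\gamma QW\le v+2\eta-\gamma\kappa\Phi(v)+\tfrac{21}2\kappa-(1-5\kappa)\zeta\le W(s)+13\kappa.$$

This holds for every pair, so $\mathcal TW\le W+13\kappa$. Iterating gives $V^*\le W+13\kappa H\le\widehat V+208\eta H$. Together with (9) and $V^*\ge V_{\widehat\pi}$, this proves both conclusions. □

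## C LOWER BOUND: PROOF OF PROPOSITION 2

### C.1 CONSTRUCTION OF THE HARD MDPS

Fix $q'\in[0,1]$ and set
$$m=q'(1-q'),\quad\beta=\beta_S(m),\quad K=\max\big\{2,\lfloor\min\{\sqrt{Hm},S/3\}\rfloor\big\},\quad b=H/K.$$
A *block* has sites $0,\dots,K$ and two auxiliary states $j^-,j^+$ for each $0<j<K$. It uses $3K-1\le S$ states. Define
$$V(j)=jb,\qquad V(j^-)=(j-1+q')b,\qquad V(j^+)=(j+q')b.$$
Every action at a state $s$ earns the reward $V(s)/H\in[0,1]$. By continuity, choose $p^\circ$ with $\bar g(p^\circ)=1-q'$. The nominal transitions are as follows.

- Sites $0$ and $K$ are absorbing.
- State $j^-$ moves to $j-1$ with probability $p^\circ$, and otherwise to $j$.
- State $j^+$ moves to $j$ with probability $p^\circ$, and otherwise to $j+1$.
- An interior site $j$ moves to $j^-$ with a *site probability*, specified later, and otherwise to $j^+$.

In a row with two successors, the worst case changes the probability $p$ of the lower-valued successor to $\bar g(p)$. So $V$ satisfies the robust Bellman equation at every absorbing or auxiliary state. A row at site $j$ with site probability $p$ has
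$$\sigma(V)=V(j)-(\bar g(p)-q')b.\tag{10}$$

Now consider the ordinary chain that uses $1-q'$ in place of $p^\circ$ and has site probabilities $q'+z_j\in[0,1]$. Write its value as $V-D$. Then $D_0=D_K=0$ and
$$D(j^-)=\gamma\big((1-q')D_{j-1}+q'D_j\big),\qquad D(j^+)=\gamma\big((1-q')D_j+q'D_{j+1}\big).$$
For vectors $\phi$ vanishing at $0$ and $K$, define
$$(\mathcal L\phi)_j=(1-\gamma^2)\phi_j-\gamma^2m(\phi_{j+1}-2\phi_j+\phi_{j-1}),$$
$$(\nabla\phi)_j=(1-q')(\phi_j-\phi_{j-1})+q'(\phi_{j+1}-\phi_j).$$
Eliminating the auxiliary states gives
$$(\mathcal LD)_j+\gamma^2z_j(\nabla D)_j=\gamma bz_j,\qquad0<j<K.\tag{11}$$
The operator on the left is the identity minus $\gamma^2$ times a substochastic matrix. Its inverse is therefore nonnegative.

Let $\operatorname{lip}\phi=\max_j|\phi_{j+1}-\phi_j|$. Let $w$ be the probability vector on the interior sites with $w_j\propto\sin(\pi j/K)$. Since $\sum_j\sin(\pi j/K)\ge\sum_j\sin^2(\pi j/K)=K/2$, we have $w_j\le2/K$.

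**Lemma 3.** *We have $\operatorname{lip}\phi\le16\|\mathcal L\phi\|_\infty/\beta$. Moreover, $\langle w,\phi\rangle=\langle w,\mathcal L\phi\rangle/\lambda$ for a number $\lambda>0$ with $\gamma b/\lambda\ge H/(128\beta)$.*

*Proof.* Suppose $\|\mathcal L\phi\|_\infty\le1$. Then $\|\phi\|_\infty\le(1-\gamma^2)^{-1}\le H$, so the second differences of $\phi$ are at most $2/(\gamma^2m)\le8/m$ in absolute value. The first differences sum to zero. Hence $\operatorname{lip}\phi\le\min\{2H,8K/m\}$.

If $m\le1/H$, the first bound is $2/\beta$. Otherwise $K\le\min\{2\sqrt{Hm},S/3\}$, and the second bound is at most $16/\beta$.

The matrix $\mathcal L$ is symmetric, and $w$ is an eigenvector with eigenvalue
$$\lambda=1-\gamma^2+2\gamma^2m\big(1-\cos(\pi/K)\big)\le2/H+\pi^2m/K^2.$$
The choice of $K$ gives $K/H\le2\beta$ and $m/K\le6\beta$. Thus $\lambda K\le64\beta$. □

### C.2 ROBUST POLICY-LOSS GAP

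Let $\eta=10^4\varepsilon/H\le1/2$, and let $p'<p$ be $\eta$-separated for $\bar g$. Build a block with $q'=\bar g(p')$, and put $\Delta=\bar g(p)-q'\ge\eta\beta$. At each interior site, give one hidden action the site probability $p'$ and all other actions the site probability $p$. By (10), $V^*=V$.

Suppose that $\pi$ misses the hidden action at site $j$ with probability $e_j$. The adversary can realize the chain of (11) with $z=\Delta e$, so $V^*-V_\pi\ge D$. For $\phi=\mathcal L^{-1}e$, Lemma 3 gives
$$(\mathcal L\phi)_j+\gamma^2z_j(\nabla\phi)_j\le(1+16\Delta/\beta)e_j.$$
Since the inverse operator is nonnegative, $D\ge\gamma b\Delta\phi/(1+16\Delta/\beta)$. Applying Lemma 3 again,
$$\|V^*-V_\pi\|_\infty\ge\langle w,D\rangle\ge\frac H{128}\cdot\frac{\eta}{1+16\eta}\langle w,e\rangle\ge\frac{\eta H}{1152}\langle w,e\rangle.\tag{12}$$

### C.3 TESTING REDUCTION

**Lemma 4.** *Suppose some states $j$ carry weights $\omega_j\in[0,12/S]$ summing to one. At each such state, one hidden action has row $P'_j$ and the others have row $P_j$. Assume that $\mathrm{TV}(P_j^{\otimes t},(P'_j)^{\otimes t})\le\sqrt t\,d$ for all $t$, and that nothing else depends on the hidden actions. If an algorithm makes $T\le cSA/d^2$ adaptive queries, then for some choice of hidden actions its miss probabilities satisfy*
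$$\mathbb P\Big(\sum_j\omega_je_j\ge\tfrac18\Big)\ge\tfrac27.$$

*Proof.* Draw the hidden actions $a_j$ independently and uniformly. Put $t=\lfloor(24d)^{-2}\rfloor$ and $B=A(t+1)/24$. Fix $j$, and halt the algorithm just before it would exceed $B$ queries at $j$. Give it score $0$ if it is halted, and score $\widehat\pi(a_j|j)$ otherwise.

In a comparison experiment, replace $P'_j$ by $P_j$. There $a_j$ is independent of the run, so the expected score is at most $1/A\le1/2$. For the same reason, $a_j$ is queried more than $t$ times with probability at most $B/(A(t+1))=1/24$.

Couple the first $t$ responses at $(j,a_j)$ in the two experiments, and share all other randomness. These responses differ with probability at most $1/24$. The expected score in the original experiment is thus at most $1/2+1/12$.

Let $T_j$ count the queries at $j$ in the original, unhalted run. For small $c$,
$$\sum_j\omega_j\mathbb P(T_j>B)\le\frac{12T}{SB}\le\frac1{24}.$$
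Hence $Z=\sum_j\omega_je_j$ has mean at least $3/8$. As $Z\le1$, this forces $\mathbb P(Z\ge1/8)\ge2/7$. Some fixed choice of hidden actions attains at least this average probability. □

Take $J=\lfloor S/(3K)\rfloor\ge S/(6K)$ disjoint blocks, and make any remaining states absorbing. Give site $j$ of each block the weight $w_j/J\le12/S$. By (7), Lemma 4 applies with $d=d(p,p')$. With probability at least $2/7>1/4$, some block has $\langle w,e\rangle\ge1/8$, and then (12) exceeds $\varepsilon$. Taking the supremum over separated pairs proves Proposition 2. □

## D LIKELIHOOD-RATIO UNCERTAINTY SET

The corner of (1) is at $p_1=(1-\ell)/(u-\ell)$. With $q_1=g(p_1)=up_1$, the assumptions on $\ell$ and $u$ give
$$\frac1{2u}\le p_1\le\frac12,\qquad q_1\ge\frac12,\qquad\frac\ell2\le1-q_1\le\ell.$$

### D.1 PROOF OF THEOREM 1

Note that $\beta_S(\ell)^{-2}=\min\{H^2,H/\ell,S^2/\ell^2\}$. By Propositions 1 and 2, it suffices to show that for $\eta\le1/2$,
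$$M_S(\eta)\asymp\frac u{\eta^2}\big(H+\beta_S(\ell)^{-2}\big).$$
For a pair $p'<p$, write $q'=g(p')$, $m=q'(1-q')$ and $\Delta=g(p)-q'$.

**Upper bound.** We apply (6) in three cases.

- If $p'\ge p_1$, then $\Delta=\ell(p-p')\le2d\sqrt{\ell(1-q')}\le2d\sqrt m$.
- If $p'<p_1$ and $q'\le1/2$, then $\Delta\le u(p-p')\le2d\sqrt{2um}+ud^2$.
- If $p'<p_1$ and $q'>1/2$, then $\Delta\le2d\sqrt u+ud^2$. Here $m\ge\ell/4$, so $\beta_S(m)\ge\beta_S(\ell)/4$.

In every case, $\Delta\ge\eta\beta_S(m)$ forces $d\ge c\eta\min\{H^{-1/2},\beta_S(\ell)\}/\sqrt u$.

**Lower bound.** For $p\le p_1$, (6) gives $d^2\le2\Delta^2/(ug(p))$.

First take $g(p)=1/H$ and $\Delta=\eta/H$. Then $m\le1/H$, the pair is separated, and $d^2\le2\eta^2/(uH)$.

Next take $p=p_1$ and $\Delta=2\eta\beta_S(\ell)\le1/2$. Then $m\le\ell+\Delta\le2\max\{\ell,1/H\}$, so $\beta_S(m)\le2\beta_S(\ell)$. This pair is also separated, and $d^2\le16\eta^2\beta_S(\ell)^2/u$. □

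### D.2 PROOF OF THEOREM 2

Sufficiency follows from Proposition 1 and Section D.1. For necessity, we use one block, pad it with absorbing states, and treat the two terms of $n_{\rm LR}$ separately.

**The term $uH^3/\varepsilon^2$.** Use the first pair in Section D.1 with $\eta=10^4\varepsilon/H$. Then $K=2$, so there is one interior site. By (12) with $e=1$, the chains with site probabilities $p$ and $p'$ have robust values more than $2\varepsilon$ apart. An accurate estimator distinguishes them, so (7) gives $n\ge c/d^2\ge cuH^3/\varepsilon^2$.

**Linearization at the corner.** Now build the block with $q'=q_1$, so that $\beta\le\beta_S(\ell)$. For $0<\Delta\le\beta/32$ and $X_j\in[-1,1]$, give site $j$ the probability $p_j=p_1+\Delta X_j/u$. By (1),
$$z_j:=g(p_j)-q_1=\frac\Delta{2u}\big((u+\ell)X_j-(u-\ell)|X_j|\big),\qquad|z_j|\le\Delta.$$
Let $D$ solve (11). Lemma 3 gives $\operatorname{lip}D\le(16\Delta/\beta)(b+\operatorname{lip}D)$, and so
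$$\operatorname{lip}D\le32\Delta b/\beta\le b.$$
Thus $V-D$ weakly preserves the order that $V$ gives to the two successors of each state. It therefore solves the robust Bellman equation and is the robust value. Lemma 3 also gives
$$\langle w,D\rangle=\frac{\gamma b}\lambda\big(\langle w,z\rangle+E\big),\qquad|E|\le\frac{32\Delta^2}\beta.\tag{13}$$

**Two priors.** We use Lemma 1 of Cai & Low (2011), together with Bernstein's bound on the polynomial approximation of $|x|$ recalled there. For every even $k\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal first $k$ moments and
$$\mathbb E_{\nu_1}|X|-\mathbb E_{\nu_0}|X|\ge c_0/k,$$
where $c_0\in(0,1]$ is universal. Let $k$ be the least even integer with $2^k\ge8S$, and put $a_0=3c_0/(8k)$.

- If $K\ge256/a_0^2$, draw the $X_j$ independently from $\nu_0$ under the first prior and from $\nu_1$ under the second. Set $a=a_0$.
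- Otherwise, take $X\equiv0$ under the first prior and $X\equiv-1$ under the second. Set $a=1$.

In either case, the two prior means of $\langle w,z\rangle$ differ by at least $a\Delta$. In the first case its variance is at most $2\Delta^2/K$, and in the second it is zero. By Chebyshev's inequality, $\langle w,z\rangle$ is within $a\Delta/4$ of its mean with probability at least $7/8$.

Set $\Delta=1100\beta\varepsilon/(aH)$. The assumption on $\varepsilon$ ensures $\Delta\le a\beta/256$, so $|E|\le a\Delta/8$. By (13), the typical values of $\langle w,D\rangle$ under the two priors are separated by at least
$$\frac H{128\beta}\cdot\frac{a\Delta}4>2\varepsilon.$$
An accurate estimator thus gives a test with both error probabilities at most $3/8$. The two laws of the data must have total variation at least $1/4$.

**Distance between the data laws.** Consider the first case, and put $x=\Delta^2/(u^2p_1(1-p_1))\le4\Delta^2/u$. Relative to $\mathrm{Ber}(p_1)^{\otimes n}$, the samples at one site have likelihood ratio $\prod_{i=1}^n(1+\sqrt x\,XY_i)$, where the $Y_i$ are the standardized observations. Products of the $Y_i$ over distinct subsets are orthonormal. If $nx\le1/4$, the squared $L^2$ distance between the two averaged likelihood ratios is therefore
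$$\sum_{i>k}\binom nix^i\big(\mathbb E_{\nu_0}X^i-\mathbb E_{\nu_1}X^i\big)^2\le4\sum_{i>k}4^{-i}.$$
The total variation is then at most $2^{-k}$ per site, and at most $1/8$ overall. This is a contradiction, so $n\ge u/(16\Delta^2)$.

In the second case, (6) and (7) bound the total variation by $\sqrt{4nK\Delta^2/u}$. Hence $n\ge u/(64K\Delta^2)$, with $K\le Ck^2$.

Both cases give $n\ge cuH^2/(k^2\beta_S(\ell)^2\varepsilon^2)$. This is the second term of $n_{\rm LR}$ divided by $O(\log^2S)$. □

## E SPECTRAL AND LAW-INVARIANT UNCERTAINTY SETS

### E.1 PROOF OF THEOREM 3

Put $\eta=10^4\varepsilon/H$ and $M=\bar M_{S_0}(\eta)$. For small $c$ we have $\eta\le1/500$. Propositions 1 and 2 give
$$M\le\frac{CN(S_0,\varepsilon)}{S_0A},\qquad N(S,500\eta H)\le\widetilde O\big(SA\,M_S(2\eta)\big).$$
It remains to bound $M_S(2\eta)/M$.

**A bound on $\bar g$.** Fix $0<r<M^{-1/2}$. Let $J=\lfloor1/\eta\rfloor$ and $x_j=\sin^2(\min\{jr,\pi/2\})$. Consecutive points are not separated for $\bar g$, and $\beta_{S_0}=1/H$ on $[0,1/H]$. By induction, $\bar g(x_j)\le j\eta/H$ for $j\le J$. In particular $Jr<\pi/2$, so $\sqrt{x_j}\ge2jr/\pi$ for these $j$.

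For $x_{j-1}<p\le x_j$ with $j\le J$, this gives $\bar g(p)\le\eta/H+\pi\eta\sqrt p/(2rH)$. For $p\ge x_J$, monotonicity of $\bar g(p)/p$ gives
$$\bar g(p)\le\sqrt{\bar g(p)}\le\sqrt{\frac p{Hx_J}}\le\frac{\pi\eta\sqrt p}{r\sqrt H}.$$
Letting $r$ increase to $M^{-1/2}$, we obtain $\bar g(p)\le\eta/H+\pi\eta\sqrt{pM/H}$ for all $p$. By concavity and (6), every $g\in\mathcal G$ satisfies
$$g(p)-g(p')\le\bar g(p)\min\left\{1,\frac{2d}{\sqrt p}\right\}\le\frac\eta H+7\eta d\sqrt{\frac MH}.\tag{14}$$

**General sets.** If $d<1/(7\sqrt{HM})$, the right side of (14) is less than $2\eta/H$. So $M_S(2\eta)\le49HM$, which proves (3).

**Spectral sets.** Here $M=M_{S_0}(\eta)$. For $d<M^{-1/2}$, Lemma 1 and (14) give
$$g(p)-g(p')\le\frac\eta H+7\eta d\sqrt M\,\min\{\beta_{S_0}(m),H^{-1/2}\}.$$
The minimum is at most $(S/S_0)\beta_S(m)$. It is also at most $H^{1/4}\beta_S(m)$, because
$$\min\{m/S_0,H^{-1/2}\}\le\sqrt m\,H^{-1/4}=H^{1/4}\sqrt{m/H}.$$
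Thus $M_S(2\eta)\le49\min\{S^2/S_0^2,\sqrt H\}M$, which proves (2). □

### E.2 PROOF OF THEOREM 4

Let $g_1(p)=4p(1-p)$ for $p\le1/2$, and $g_1(p)=1$ otherwise. Let $g_0$ equal $g_1$ except on $[1/4,1/2]$, where $g_0(p)=p+1/2$. The family $\mathcal G_k$ consists of $g_0$ and all piecewise linear interpolants of $g_1$ with at most $k-1$ interior knots. All are distortions bounded by $g_1$, so the continuity condition holds.

**At most $k$ states.** The function $t\mapsto P(V\le t)$ takes at most $k-1$ values in $(0,1)$. Some interpolant agrees with $g_1$ at all of them. Hence the robust problem coincides with the spectral problem for $g_1$.

Since $g_1(\sin^2\theta)=\sin^2(\min\{2\theta,\pi/2\})$, Taylor's theorem gives $g_1(p)-g_1(p')\le4d\sqrt m+4d^2$. So the single distortion $g_1$ has $M_S(\eta)\le64H/\eta^2$. Proposition 1 gives the upper bound.

**At least $k+2$ states.** Put $\Delta=400\varepsilon/H^2$. For small $c$ we have $\Delta H\le1/(64k^3)$.

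Use a block with states $1,\dots,k+1,\top$, in this order. State $\top$ is absorbing with reward $1$, and state $i$ has reward $R(i)=i/(2k+2)$. Every row outside $\top$ has the form
$$\left(\frac1{4k},\dots,\frac1{4k},\ p-\frac14,\ 1-p\right).$$
A *right* action has $p=1/2-\Delta$, and a *wrong* action has $p=1/2$. Each state $i\le k$ has one hidden right action. All actions at $k+1$ are right.

Apply $g_0$ to the cumulative sums of the right and wrong rows, obtaining feasible rows $Q'$ and $Q$. Both give mass at least $1/(2k)$ to each $i\le k$. They differ only in that $Q'$ moves mass $\Delta$ from $k+1$ to $\top$, while $Q(\top)=0$.

Let $V$ be the value of the chain that uses $Q'$ outside $\top$, and put $y=Q'V$. Then $V(i)=R(i)+\gamma y$. From $y\le1/2+\gamma y+\Delta H$ we get
$$V(\top)-V(k+1)\ge H/2-\Delta H^2\ge H/4,\qquad V(i+1)-V(i)\ge1/(4k)\quad(i\le k).$$

We check that $g_0$ is the worst distortion for $V$ and the right row. An interpolant $\tilde g$ has no knot in at least one of the $k$ disjoint open intervals of radius $1/(8k)$ around the points $i/(4k)$, $1\le i\le k$. At the center of that interval, $\tilde g\le g_1-1/(16k^2)$, because $g_1''=-8$ there. At all $k$ centers, $\tilde g\le g_1=g_0$. At the remaining cumulative sum $1/2-\Delta$, we have $\tilde g\le g_0+\Delta$. Summation by parts shows that the mean under $\tilde g$ exceeds $y$ by at least
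$$\frac1{64k^3}-\Delta H\ge0.$$
Wrong rows have robust mean at most $QV\le y-\Delta H/4$. Hence $V^*=V$.

Suppose $\pi$ has average miss probability $\bar e$ over the states $1,\dots,k$. Let the adversary use $Q'$ and $Q$, and start the chain at state $1$. At each time $t\ge1$, each state $i\le k$ has probability at least $(1-\Delta)^{t-1}/(2k)$. Summing the one-step losses,
$$V^*(1)-V_\pi(1)\ge\frac{\gamma\Delta H}4\cdot\frac{\bar e}2\sum_{t\ge1}\gamma^t(1-\Delta)^{t-1}\ge\frac{\Delta H^2\bar e}{40}=10\varepsilon\bar e.$$

Finally, take $\lfloor S/(k+2)\rfloor$ disjoint blocks and make any remaining states absorbing. The blocks contain at least $S/4$ states with a hidden action, which we weight equally. The $\chi^2$ divergence of the right nominal row from the wrong one is $6\Delta^2$. By Pinsker's inequality, Lemma 4 applies with $d=2\Delta$.

An algorithm making at most $cSA/\Delta^2$ queries therefore has $\bar e\ge1/8$ in some block with probability greater than $1/4$. Its loss then exceeds $\varepsilon$. Substituting $\Delta=400\varepsilon/H^2$ completes the proof. □
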